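# Many-to-Many Stable Matching: Locality and Integrality Gaps

Claude

*Autonomous unpublished manuscript*

The stable admissions polytope is described by inequalities that each depend on the preference lists of at most one university and as many students as it has seats. Sethuraman, Teo, and Qian raised the problem of extending these comb inequalities to many-to-many markets. We show that no extension in the natural pair variables can remain local. There are markets with $n$ agents and quotas at most two in which every such description contains an inequality whose validity depends on at least $n/3-3$ preference lists. We also determine how much is lost by imposing all inequalities that depend on at most $k$ lists. If lists have length at most a fixed $\Delta\ge 10$, and $\Delta<k\le n/C_0$ for an absolute constant $C_0$, the worst-case integrality ratio for minimizing a nonnegative cost is $k^{\Theta(n/k)}$. The lower bound uses quotas at most three.

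*Key words:* stable matching; many-to-many market; comb inequalities; linear programming; integrality gap

## 1. Introduction.

The stable matchings of Gale and Shapley [9] depend on the market as a whole: one agent's preferences can decide the partner of an agent far away (Floréen et al. [8]). Their convex hull nevertheless has a local description. In the marriage model, each inequality of Vande Vate [15] and Rothblum [12] can be written down from two preference lists. In the admissions model, each comb inequality of Baïou and Balinski [3] needs the lists of a university $u$ and of $q_u$ students, where $q_u$ is the quota of $u$. Sethuraman et al. [13] explained the integrality of the comb system by a bin-packing argument. They closed by asking for an extension of the combs to markets with quotas on both sides.

Two kinds of description are known for that model. Those of the first kind are obtained by solving the market. Fleiner [6] uses a partition of each agent's stable partners, and Eirinakis et al. [4] and Faenza and Zhang [5] use the rotation poset. The second kind is due to Huang [10], who answered the question of [13] by cloning the agents on one side and writing comb inequalities in variables for the clones. This paper asks whether one can avoid both the global computation and the additional variables.

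### 1.1. Problem description, motivation, and results.

Call an inequality in the pair variables *$k$-local* if there are at most $k$ agents such that it stays valid however the others reorder their lists. Its support and coefficients are unrestricted, and it may depend on all the quotas and acceptable pairs. Comb inequalities are $(q_u+1)$-local. Thus the 3-local inequalities give the exact polytope when universities have quotas at most two and students have quota one. We prove the following for many-to-many markets.

- With quotas at most two on both sides and lists of length at most six, an exact description can require $k\ge n/3-3$ (Theorem 3.1).
- With quotas at most three, lists of length at most ten, and $k\le n/C_0$, the relaxation by all $k$-local inequalities can have integrality ratio $k^{\Omega(n/k)}$ (Theorem 4.1). The ratio is therefore a positive power of $n$ even when each inequality may consult a small constant fraction of the market.
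- For lists of length at most a fixed $\Delta$ and $\Delta<k\le n$, the ratio is at most $k^{O(n/k)}$. So the exponent has the right order (Theorem 4.1).

We know of no earlier lower bound on the locality of descriptions of this polytope. Arora et al. [1] proved integrality gaps against whole classes of relaxations, such as those for vertex cover with few variables per inequality. We restrict the information used by an inequality instead. Our building block is the cyclic three-by-three example of [9], and we use threshold rounding in the manner of Teo and Sethuraman [14]. The upper bound analyzes a deletion procedure of the kind used for forbidden pairs by Fleiner et al. [7].

### 1.2. Organization of the paper.

Section 2 defines local relaxations and the markets used in the constructions. Section 3 treats exact descriptions, and §4 treats integrality ratios. Section 5 lists what remains open.

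## 2. The many-to-many model.

An instance $I$ has a set $U$ of universities, a set $A$ of students, and a set $\Gamma\subseteq U\times A$ of acceptable pairs. Each agent $v$ has a quota $q_v\ge1$ and a strict ranking of the set $\delta(v)$ of pairs containing it. A matching is a set $\mu\subseteq\Gamma$ in which each $\mu(v)=\mu\cap\delta(v)$ has size at most $q_v$. It is *full* if every quota is met exactly.

### 2.1. Definitions and notation.

Under $\mu$, agent $v$ *rejects* $e\in\delta(v)$ if $|\mu(v)|=q_v$ and $v$ prefers every pair of $\mu(v)$ to $e$. A pair outside $\mu$ *blocks* $\mu$ if neither end rejects it. A matching with no blocking pair is *stable*. We identify sets of pairs with their incidence vectors and write $x(F)=\sum_{e\in F}x_e$. The convex hull of the stable matchings is $P(I)$.

The next lemma collects standard comparison properties (cf. Roth and Sotomayor [11], Baïou and Balinski [2]).

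**Lemma 2.1.** *Let $\mu$ and $\nu$ be stable, with $\mu$ full. Then*

*(a) no pair of $\nu$ is rejected under $\mu$ by both its ends;*

*(b) if $v$ has the same worst pair in $\mu$ and $\nu$, then $\mu(v)=\nu(v)$;*

*(c) $\nu$ is full.*

*Proof.* Let $X$ be the set of agents that reject a pair of $\nu$ under $\mu$, and $Y$ the set of agents that reject a pair of $\mu$ under $\nu$. The worst pair of an agent in $X$ is strictly better in $\mu$, and that of an agent in $Y$ is strictly better in $\nu$. Hence $X\cap Y=\emptyset$.

Put $r_v=|\nu(v)\setminus\mu(v)|$. For $v\in Y$ this equals $|\mu(v)\setminus\nu(v)|$. Each pair of $\nu\setminus\mu$ has an end in $X$, each pair of $\mu\setminus\nu$ has an end in $Y$, and $|\nu|\le|\mu|$. Therefore
$$|\nu\setminus\mu|+|\mu\setminus\nu|\le\sum_{v\in X\cup Y}r_v\le2|\nu\setminus\mu|\le|\nu\setminus\mu|+|\mu\setminus\nu|.$$
All three inequalities are tight, which gives (a), (b), and (c), respectively. □

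### 2.2. Local relaxations of the polytope.

A set $W$ of agents *certifies* a linear inequality if the inequality is valid for $P(I')$ whenever $I'$ differs from $I$ only in the rankings of agents outside $W$. The inequality is *$k$-local* if some $W$ with $|W|\le k$ certifies it. The empty set certifies the quota constraints and $0\le x\le1$.

Let $P_k(I)$ be the set of points satisfying all $k$-local inequalities. Its integrality ratio, with $0/0=1$, is
$$\rho_k(I)=\sup_{c\ge0}\frac{\min\{c\cdot x:x\in P(I)\}}{\min\{c\cdot x:x\in P_k(I)\}}.$$

A full matching is *$W$-stable* if no blocking pair has both ends in $W$.

**Lemma 2.2.** *A convex combination of $W$-stable matchings satisfies every inequality certified by $W$.*

*Proof.* A $W$-stable matching becomes stable when every agent outside $W$ moves the pairs it holds to the front of its list. □

### 2.3. Markets built from frames.

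A *frame* $H$ is a simple bipartite graph without isolated vertices, with two nonnegative integer labelings $\alpha$ and $\beta$ of its edges. Its vertices are called university *nodes* and student *nodes*, and its edges are called *links*. Links sharing a node must have different values of $\alpha$ and different values of $\beta$.

The market $I(H)$ has three agents for each node, each with quota equal to the degree of the node. For each link $\ell$, all nine pairs between its two ends are acceptable. They are split into three perfect matchings $\ell^+,\ell^0,\ell^-$, called *bundles*. An agent has one pair in each bundle at its node and ranks these pairs as follows.

| | Top | Middle | Bottom |
|---|---|---|---|
| University | $\ell^+$, in any order | $\ell^0$, by decreasing $\alpha$ | $\ell^-$, by increasing $\beta$ |
| Student | $\ell^-$, in any order | $\ell^0$, by decreasing $\beta$ | $\ell^+$, by increasing $\alpha$ |

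The construction is symmetric under simultaneously exchanging the sides, the signs, and the two labelings.

Consider a full matching that is a union of bundles. A node is *orderly* if the bottom bundles it holds precede its other bottom bundles. It is *content* if it holds no bottom bundle and the middle bundles it holds precede its other middle bundles. Content nodes are orderly.

**Lemma 2.3.** *In such a matching, a link $\ell$ contains no blocking pair if both its ends are orderly and either $\ell^0$ is used or one end is content.*

*Proof.* An orderly node rejects every bottom bundle it does not hold, and each of $\ell^+,\ell^-$ is a bottom bundle at one end. A content node rejects every middle bundle it does not hold. □

A *word* is a matching that consists of one bundle from each link. A set $S$ of links is *$\alpha$-closed* if, with each link, it contains all adjacent links of smaller $\alpha$. A *positive* word uses $\ell^+$ on an $\alpha$-closed set and $\ell^0$ elsewhere. *Negative* words are defined likewise with $\beta$ and $\ell^-$. The word of all middle bundles is denoted by $\zeta$.

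**Lemma 2.4.** *Positive and negative words are stable in $I(H)$. Every stable matching of $I(H)$ is a word, and the links on which it uses $\ell^+$ form an $\alpha$-closed set.*

*Proof.* In a positive word, university nodes are content and student nodes are orderly, so Lemma 2.3 applies. Negative words are symmetric.

Take a university of quota $q$. As $i$ varies, the positive words given by $\{\ell:\alpha(\ell)<i\}$ put its worst pair in each of the positions $q,\dots,2q$ of its list. The negative words given by $\{\ell:\beta(\ell)<i\}$ supply positions $2q+1,\dots,3q$. The same holds for students by symmetry. By Lemma 2.1(b) and (c), each agent holds in any stable matching the same set as in one of these words. In particular, it holds exactly one pair from each of its links.

Suppose the three pairs used in a link do not form a bundle. Two pairs from one bundle would force the third, so there is one pair from each bundle. Consider the university holding the pair from $\ell^-$, and let $e$ be its pair in $\ell^0$. The student in $e$ must hold the pair from $\ell^+$, so $e$ blocks. Hence the matching is a word. Closedness is a condition at each node separately, so it follows from the preceding paragraph. □

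## 3. Nonlocality with quotas two.

### 3.1. The ladder.

Fix $m\ge3$. Take the path $v^0,\dots,v^m$ as the frame, with $v^0$ a student node. Link $\ell_t$ joins $v^{t-1}$ on the left to $v^t$ on the right and has $\alpha=\beta=t-1$. The agents of $v^t$ are $v^t_j$, $j\in\mathbb Z_3$.

For $d\in\{0,1,2\}$, the pair $e_t(j,d)$ of *type* $d$ joins $v^t_j$ to $v^{t-1}_{j-d}$ if $t\ge2$, and to $v^0_{j+d}$ if $t=1$. The pairs of one type in a link form a bundle. Type 0 is top for the left end, type 1 is middle, and type 2 is top for the right end. Write $L_d$ and $R_d$ for an agent's pairs of type $d$ in its left and right links. Its list is
$$R_0,\ L_2,\ R_1,\ L_1,\ L_0,\ R_2,\tag{1}$$
with the missing pairs omitted at $v^0$ and $v^m$. We call this market the *ladder*. It has $n=3(m+1)$ agents and quotas at most two.

**Theorem 3.1.** *For the ladder $I$ there is a point $x\notin P(I)$ with the following property. If $W$ certifies an inequality violated by $x$, then $W$ contains an agent of each of the nodes $v^2,\dots,v^{m-1}$. In particular, $P_k(I)\ne P(I)$ for $k<n/3-3$.*

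For $1\le t\le m$, there is one positive word and one negative word whose nonmiddle links are exactly $\ell_1,\dots,\ell_t$. Let $\lambda_t$ be the one with type 0 on $\ell_t$, and $\kappa_t$ the one with type 2. Set $\lambda_0=\kappa_0=\zeta$. The point in the theorem is
$$x=\frac1{2m}\Big(2\zeta-2\kappa_1+\sum_{t=1}^m(\lambda_t+\kappa_t)\Big).\tag{2}$$

### 3.2. Example.

Let $m=4$, and record a word by its four types. Then $\lambda_1,\dots,\lambda_4$ are 0111, 2011, 0201, 2020, and $\kappa_1,\dots,\kappa_4$ are 2111, 0211, 2021, 0202. The entries of $8x$ are as follows.

| | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ |
|---|---|---|---|---|
| Type 0 | 4 | 3 | 2 | 1 |
| Type 1 | 2 | 2 | 4 | 6 |
| Type 2 | 2 | 3 | 2 | 1 |

A stable matching with type 0 on $\ell_2$ has type 2 on $\ell_1$. The corresponding entries are 3 and 2, so $x\notin P(I)$. This violation involves two pairs of one agent at $v^1$. The proof shows that it can be traded for blocking pairs at $v^2$, or equally well for blocking pairs at $v^3$.

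### 3.3. Proof of Theorem 3.1.

The point $x$ has value $(m-2)/(2m)$ on each pair of $\ell_1^+$ and $(m-1)/(2m)$ on each pair of $\ell_2^+$. By Lemma 2.4, a stable matching that uses $\ell_2^+$ uses $\ell_1^+$. Hence $x\notin P(I)$.

Fix $2\le r\le m-1$ and $j\in\mathbb Z_3$, and write $a_t=j-t$. The *twisted matching* $\tau(r,j)$ consists of

- $e_t(a_t,0)$, $e_t(a_t,1)$, and $e_t(a_t+1,1)$ for $1\le t\le r$;
- $e_t(a_t-1,2)$, $e_t(a_t,1)$, and $e_t(a_t+1,1)$ for $t=r+1$;
- the bundle $\ell_t^0$ for $t>r+1$.

The agents of $v^0$ hold one pair each, of types 0, 1, and 1. At the next nodes the holdings are as follows, with $R_1$ omitted if $t=m$.

| | $v^t_{a_t}$ | $v^t_{a_t+1}$ | $v^t_{a_t-1}$ |
|---|---|---|---|
| $1\le t<r$ | $L_1,L_0$ | $R_1,L_1$ | $R_0,R_1$ |
| $t=r$ | $L_1,L_0$ | $R_1,L_1$ | $R_1,R_2$ |
| $t=r+1$ | $R_1,L_1$ | $R_1,L_1$ | $L_2,R_1$ |

All later agents hold their middle pairs. So $\tau(r,j)$ is full.

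Let $z=v^r_{a_r-1}$. By (1), every agent other than $z$ rejects each bottom pair it does not hold. A blocking pair that avoids $z$ must therefore have type 1. The unused pairs of type 1 are $e_t(a_t-1,1)$ for $t\le r+1$. The last column shows that each is rejected by its right end, unless that end is $z$. Thus every blocking pair contains $z$, and $\tau(r,j)$ is $W$-stable whenever $W$ has no agent of $v^r$.

Let $T_r=\sum_j\tau(r,j)$. Its values on types $(0,1,2)$ are $(1,2,0)$ on $\ell_1,\dots,\ell_r$, then $(0,2,1)$ on $\ell_{r+1}$, and $(0,3,0)$ afterward. The words $\lambda_t$ and $\kappa_{t-1}$ differ only on $\ell_t$, as do $\kappa_t$ and $\lambda_{t-1}$. Consequently,
$$T_r=3\zeta+\sum_{t=1}^r(\lambda_t-\kappa_{t-1})+(\kappa_{r+1}-\lambda_r)=2\zeta+\sum_{t=1}^{r-1}(\lambda_t-\kappa_t)+\kappa_{r+1}.$$
Comparing with (2) gives
$$2m\,x=T_r+\sum_{t=r}^m\lambda_t+\sum_{t=2}^{r-1}\kappa_t+\sum_{\substack{2\le t\le m\\ t\ne r+1}}\kappa_t.\tag{3}$$
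The right side is a sum of three twisted matchings and $2m-3$ stable words. By Lemma 2.2, $x$ satisfies every inequality certified by a set with no agent of $v^r$. There are $m-2=n/3-3$ choices of $r$. □

### 3.4. Consequences.

Any set that certifies an inequality violated by $x$ has diameter at least $m-3$ in the graph of acceptable pairs. So a rule that produces valid inequalities from the rankings in neighborhoods of radius $o(n)$ cannot describe the polytope, however many inequalities it produces.

The ladder also bears on the partition of stable partners into bins in [6] and [13, Theorem 4.2]. Sethuraman et al. note that their partition requires knowledge of the stable assignments. In the ladder, the bins of an inner agent are $\{L_0,L_1,L_2\}$ and $\{R_0,R_1,R_2\}$. The matching $\tau(m-1,j)$ takes two pairs from one bin at $v^1$, yet reordering a single list at $v^{m-1}$ makes it stable. Theorem 3.1 shows that no other choice of inequalities removes this dependence on distant lists.

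## 4. Integrality ratios.

We now measure how far $P_k(I)$ can be from $P(I)$.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following hold.*

*(a) For $k\ge1$ and $n\ge3(k+4)$, some instance with at most $n$ agents, quotas at most two, and lists of length at most seven has $\rho_k\ge\frac13\,2^{\,n/(9(k+4)^2)}$.*

*(b) For $k\ge1$ and $n\ge C_0k$, some instance with at most $n$ agents, quotas at most three, and lists of length at most ten has $\rho_k\ge k^{\,n/(12C_0k)}$.*

*(c) For $k>\Delta$, every instance with at most $n$ agents and lists of length at most $\Delta$ has*
$$\rho_k\le2n\Delta^3(k\Delta)^{\lceil|\Gamma|/b\rceil},\qquad b=\lfloor k/(\Delta+1)\rfloor.$$

*Hence, for fixed $\Delta\ge10$ and $\Delta<k\le n/C_0$, the largest ratio among instances with at most $n$ agents and lists of length at most $\Delta$ is $k^{\Theta(n/k)}$.*

The last assertion follows from (b) and (c), because $|\Gamma|/b\le n\Delta(\Delta+1)/k$ and $n\le k^{1+n/k}$. Both lower bounds use a cost vector with three entries equal to one and all others zero. We have not optimized the constants.

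### 4.1. Chaining.

Let $g_1,\dots,g_p$ be distinct links of a frame $H$, all with $\alpha=\beta=0$, such that consecutive ones lie in different components. We call them *gates*. No two gates share a node. Fix a university $u_i$ and a student $w_i$ at the two ends of $g_i$.

The market $J(H)$ is obtained from $I(H)$ by adding the *connecting pairs* $(u_{i+1},w_i)$ for $1\le i<p$. University $u_{i+1}$ ranks the new pair just before its pair in $g_{i+1}^0$. Student $w_i$ ranks it just before its bottom pairs.

In a full matching without connecting pairs, call $u_i$ *closed* if it holds only pairs better than its pair in $g_i^0$. Call $w_i$ *closed* if it holds no bottom pair. Otherwise these agents are *open*. A connecting pair blocks exactly when both its ends are open.

Give cost one to the pairs of $u_1$ in $g_1^0$ and $g_1^-$, and to the pair of $w_p$ in $g_p^+$. All other pairs cost zero.

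**Lemma 4.1.** *Every stable matching of $J(H)$ costs at least one.*

*Proof.* For $0\le i\le p$, consider the positive word given by $\{g_{i+1},\dots,g_p\}$. In it, $w_j$ is closed for $j\le i$ and $u_j$ is closed for $j>i$, so it is stable in $J(H)$. For $1\le i<p$, both ends of $(u_{i+1},w_i)$ reject that pair. By Lemma 2.1(a), no stable matching uses a connecting pair.

A stable matching of $J(H)$ is therefore stable in $I(H)$, and is a word. If it uses $g_i^+$ with $i<p$, then $w_i$ is open. So $u_{i+1}$ is closed, and the word uses $g_{i+1}^+$. Hence it either avoids $g_1^+$ or uses $g_p^+$. □

Call $J(H)$ a *$(k,\eta)$-amplifier* if there is a vector $x$ with the following property. For each $W$ with $|W|\le k$, some random $W$-stable matching without connecting pairs has mean $x$ and satisfies
$$\Pr[u_1\text{ is open}]\le\eta,\qquad\Pr[w_p\text{ is open}]\le\eta.$$
The distribution may depend on $W$, but its mean may not.

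**Lemma 4.2.** *Suppose a $(k,\eta)$-amplifier has $n_0\le n$ agents and $0<\eta<1/2$. Put $\theta=\eta/(1-\eta)$. Chaining copies of it gives an instance with at most $n$ agents and $\rho_k\ge\theta^{-(L+1)}/3$, for an integer $L\ge0$ with $L+1>n/(3n_0)$.*

*Proof.* Let $L$ be the largest integer with $(2L+1)n_0\le n$. Then $3(L+1)\ge2L+3>n/n_0$. Take disjoint copies of the frame indexed by $i=-L,\dots,L$, concatenate their gate sequences, and add the connecting pairs.

Fix $W$ with $|W|\le k$. In copy $i$, use the amplifier's random matching with probability $\theta^{|i|}$. Otherwise use the positive word given by all its gates if $i<0$, and $\zeta$ if $i>0$. The mean does not depend on $W$, and no pair inside a copy with both ends in $W$ blocks.

Consider the connecting pair between copies $i$ and $i+1$. The probabilities that its two ends are open sum to at most
$$\theta^i\eta+1-\theta^{i+1}(1-\eta)=1\quad\text{if }i\ge0,$$
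and to at most
$$1-\theta^{|i|}(1-\eta)+\theta^{|i|-1}\eta=1\quad\text{if }i<0.$$
The two distributions can therefore be coupled so that the ends are never both open. Sample the copies in order, each conditionally on the previous one according to this coupling. The result is always $W$-stable, so by Lemma 2.2 the common mean lies in $P_k$.

The first university $u_1$ of copy $-L$ and the last student $w_p$ of copy $L$ are each open with probability at most $\theta^L\eta$. They hold no costly pair when closed. The mean thus costs at most $3\theta^L\eta\le3\theta^{L+1}$, and Lemma 4.1 finishes the proof. □

*Proof of Theorem 4.1(a).* Take the ladder with $m=k+3$ and the single gate $\ell_1$. A set of at most $k$ agents misses some node $v^r$ with $2\le r\le m-1$. Choose uniformly among the $2m$ matchings in (3) and three additional copies of $\kappa_1$. The mean does not depend on $r$.

The student $w_1$ is open in exactly $(m-2)+3=m+1$ of these $2m+3$ matchings. All $m+1$ are positive words that use $\ell_1^+$, so $u_1$ is closed in them. It is also closed in the twisted matching in which it holds $R_0$ and $R_1$. Hence the ladder is an amplifier with $\eta=(m+1)/(2m+3)$.

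Apply Lemma 4.2 with $n_0=3(k+4)$ and $1/\theta=1+1/(k+4)\ge2^{1/(k+4)}$. Chaining adds at most one pair to any list. □

### 4.2. An amplifier with quotas three.

In the ladder, an inconsistency at the gate is carried along a single path to agents outside $W$. To make $\eta$ small, we carry inconsistencies from about $\sqrt k$ gates through a shared network of logarithmic depth.

*The network.* Let $s=2^h$ with $h\ge1$ and $s^2\ge2k$. The digraph $N$ has layers $0,\dots,3h+1$, and its nodes are labeled by pairs $(\gamma,\sigma)$ of binary strings. Layer 0 consists of the $s$ *inputs*, which have $|\gamma|=h$ and empty $\sigma$. Number them $1,\dots,s$ lexicographically. Arcs between consecutive layers change the label as follows.

- In each of the first $h$ steps, an arc appends a bit to $\sigma$, with one arc for each value of the bit.
- In each of the next $h$ steps, an arc deletes the last bit of $\gamma$.
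- In the next step, the label is unchanged.
- In each of the last $h$ steps, an arc again appends a bit to $\sigma$.

The last layer consists of $s^2$ *outputs*. There is exactly one directed path from each input to each output, and $N$ has fewer than $5s^2$ nodes. An input is *upstream* of an arc if it has a directed path to the tail of the arc.

An arc entering layer $t$ has $\alpha=\beta=2t-1+c$ if it appends the bit $c$. It has $\alpha=2t-1+c$ and $\beta=2t-c$ if it deletes the bit $c$. Otherwise it has $\alpha=\beta=2t$. Among the arcs at a node, the largest upstream input is then nondecreasing in $\alpha$, and the smallest upstream input is nonincreasing in $\beta$.

The frame $F$ consists of two copies of $N$. Sides alternate by layer, starting with universities in one copy and students in the other. The two copies of each input are joined by a gate, with $\alpha=\beta=0$. The two copies of each output are joined by a *rung*, with $\alpha=\beta=6h+3$. All degrees are at most three.

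*Two matchings for each cycle.* An input $i$ and an output $z$ determine an even cycle $C$, formed by gate $i$, the two paths from $i$ to $z$, and the rung at $z$. Declare its links alternately *empty* and *doubled*. An empty link uses no bundle. A doubled link $\ell$ uses $\ell^0$ and $\ell^{\epsilon(\ell)}$. For an arc, $\ell^{\epsilon(\ell)}$ is the top bundle of its tail. For a gate or a rung, $\epsilon(\ell)=-$.

In one copy of $N$ all doubled arcs have sign $+$, and in the other they all have sign $-$. Call these the positive and the negative copy. Each link off $C$ uses one bundle:

- Gate $j$ uses $+$ if $j<i$ and $-$ if $j>i$.
- An arc of the positive copy uses $+$ if all its upstream inputs are less than $i$.
- An arc of the negative copy uses $-$ if all its upstream inputs are greater than $i$.
- Every other link uses its middle bundle.

This defines a full matching of $I(F)$. Denote it by $M(i,z)$ if gate $i$ is empty, and by $M'(i,z)$ if gate $i$ is doubled.

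**Lemma 4.3.** *In both matchings, every blocking pair contains an agent at one of the two copies of $z$. In both, $u_j$ is closed for $j<i$ and $w_j$ is closed for $j\ge i$. In $M(i,z)$, $u_i$ is closed as well.*

*Proof.* We examine the nodes other than the copies of $z$.

*Case 1: a copy of an input $j\ne i$.* If $j<i$, the gate uses $+$, and the two arcs both use $+$ or both use $0$. So a university node is content and a student node is orderly. If $j>i$, the same holds with the sides exchanged.

*Case 2: any other node off $C$ in the positive copy.* Its links use $+$ or $0$. By the monotonicity of the largest upstream input, the links that use $+$ are those of smallest $\alpha$. Again a university node is content and a student node is orderly.

*Case 3: a node on $C$ in the positive copy.* Going from the gate toward $z$, let $C$ enter the node by $\ell$ and leave by $\ell'$. If the node has a third link and it is outgoing, that link has larger $\alpha$ than $\ell$ and has $i$ upstream. If it is incoming, its upstream inputs are all less than $i$ or all greater than $i$, according as its $\alpha$ is smaller or larger than $\alpha(\ell)$. In either event, the third link uses $+$ if its $\alpha$ is smaller than $\alpha(\ell)$, and $0$ otherwise.

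At a university node, $\ell$ is empty and $\ell'$ is doubled. The node holds no bottom bundle, and it holds the middle bundles of exactly the links with $\alpha>\alpha(\ell)$. It is content.

At a student node, $\ell$ is doubled and $\ell'$ is empty. If $\ell$ is the gate, the node holds no bottom bundle. Otherwise it holds the bottom bundles of exactly the links with $\alpha\le\alpha(\ell)$. It is orderly.

Cases 2 and 3 apply to the negative copy with the sides, signs, and labelings exchanged and the order of the inputs reversed. The only difference is that the university end of a doubled gate holds the bottom bundle of the gate. This is its first bottom bundle and the only one it holds, so it is orderly.

All the nodes examined are thus orderly. Consider a link that avoids the copies of $z$ and does not use its middle bundle. If it uses $+$, its university end is content. If it uses $-$, its student end is content. If it is empty, Case 3 supplies a content end. Lemma 2.3 now gives the first assertion.

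For $j<i$, and for $j=i$ in $M(i,z)$, the node of $u_j$ is content and does not hold $g_j^0$. So $u_j$ is closed. For $j\ge i$, Cases 1 and 3 show that $w_j$ holds no bottom pair. □

The matching $M(i,z)$ closes both ends of gate $i$, which no word can do. Its companion $M'(i,z)$ serves to make the mean independent of $W$. We use the two together by interleaving two frames.

Let $H$ consist of disjoint copies $F_1,F_2$ of $F$. Renumber gate $i$ of $F_1$ as $2i-1$ and gate $i$ of $F_2$ as $2i$. The market $J(H)$ has fewer than $60s^2$ agents.

**Lemma 4.4.** *$J(H)$ is a $(k,\eta)$-amplifier with $\eta/(1-\eta)=(24h+17)/2^{h+1}$.*

*Proof.* Fix $W$ with $|W|\le k$. Call an output of $F_1$ or $F_2$ *free* if neither of its two nodes contains an agent of $W$. Each frame has at least $s^2-k\ge s^2/2$ free outputs.

For each gate $t=1,\dots,2s$, choose a free output of its frame uniformly at random. Let $M_t$ and $M'_t$ be the two matchings for the resulting cycle. Let $M_0$ be the middle word on $F_2$, and let $M'_{2s+1}$ be the positive word on $F_1$ given by all its gates. Put
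$$K_t=M_t\cup M'_{t+1},\qquad t=0,\dots,2s.$$
The two parts lie in different frames, so $K_t$ is full. By Lemma 4.3, $u_j$ is closed in $K_t$ for $j\le t$, and $w_j$ is closed for $j\ge t$. No connecting pair blocks, and $K_t$ is $W$-stable. For $t\ge1$, both $u_1$ and $w_{2s}$ are closed.

Let $f_\ell$ be the expected number of chosen cycles through link $\ell$. For a gate, $f_\ell=1$. A node $(\gamma,\sigma)$ is reached from $2^{h-|\gamma|}$ inputs and reaches $2^{2h-|\sigma|}$ outputs. Since $|\gamma|+|\sigma|\ge h$, it lies on at most $s^2$ input-output paths. Each is chosen with probability at most $2/s^2$. Hence $f_\ell\le2$ for every link.

On a link of its cycle, $M_t+M'_t$ equals $\ell^0+\ell^{\epsilon(\ell)}$. The rules for links off the cycle do not depend on the output, and they would assign $2\ell^0$ to that link. Therefore
$$\sum_{t=0}^{2s}\mathbb E K_t=X+\sum_\ell f_\ell\,(\ell^{\epsilon(\ell)}-\ell^0),\tag{4}$$
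where $X$ does not depend on $W$.

We cancel the last sum with stable words. Put $Q=12h+8$ and
$$y^+_\ell=Q-2\alpha(\ell)-f_\ell\,\mathbf 1[\epsilon(\ell)=+],\qquad y^-_\ell=Q-2\beta(\ell)-f_\ell\,\mathbf 1[\epsilon(\ell)=-].$$
These numbers lie in $[0,Q]$. Because $f_\ell\le2$, the inequality $\alpha(\ell)<\alpha(\ell')$ implies $y^+_\ell\ge y^+_{\ell'}$. So for $\omega$ uniform on $[0,Q)$, the set $\{\ell:y^+_\ell>\omega\}$ defines a random positive word $K^+$. Define the negative word $K^-$ from $y^-$ in the same way.

In $K^-$, every $w_j$ is closed. The set defining $K^+$ contains all gates or none. In the first case every $u_j$ is closed. In the second, $\alpha$-closedness excludes every link adjacent to a gate, so every $w_j$ is closed. Both words are therefore stable in $J(H)$, and
$$Q\,\mathbb EK^\pm=Q\zeta+\sum_\ell y^\pm_\ell(\ell^\pm-\ell^0).\tag{5}$$

Mix $K_0,\dots,K_{2s}$ with weight one each and $K^+,K^-$ with weight $Q$ each. The terms $f_\ell$ in (4) and (5) cancel, so the mean does not depend on $W$. Each of $u_1$ and $w_{2s}$ is open with probability at most $\eta=(2Q+1)/(2s+2Q+1)$. □

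*Proof of Theorem 4.1(b).* Take the least $h\ge20$ with $4^h\ge2k$. Then
$$\theta=\frac{24h+17}{2^{h+1}}\le\frac{2^{-h/2}}3\le\frac{k^{-1/4}}3.$$
The amplifier has at most $C_0k$ agents, where $C_0=60\cdot4^{20}$. Lemma 4.2 gives
$$\rho_k\ge\tfrac13\,(3k^{1/4})^{L+1}\ge k^{\,n/(12C_0k)}.$$
Each list contains at most nine pairs from bundles and one connecting pair. □

### 4.3. The upper bound.

We delete the pairs on which $x$ is small and propagate the consequences. A group of $b$ propagation steps consults at most $k$ lists, so local inequalities can account for the whole group at once.

*Proof of Theorem 4.1(c).* Let $x\in P_k(I)$, and put
$$\xi=\frac1{2n\Delta^3},\qquad\varepsilon=\xi\,(k\Delta)^{-\lceil|\Gamma|/b\rceil}.$$
We find a stable matching $\mu$ with $x_e\ge\varepsilon$ for all $e\in\mu$. Then $c\cdot\mu\le c\cdot x/\varepsilon$ for every $c\ge0$, as required.

Maintain a set $D$ of deleted pairs, initially $\{e:x_e<\varepsilon\}$. A pair $(u,a)$, deleted or not, is *claimed* if $u$ prefers fewer than $q_u$ undeleted pairs to it. Repeat the following step while possible. Delete a pair $f\in\delta(a)\setminus D$ of a student $a$ if the claimed pairs that $a$ prefers to $f$ number at least $q_a$ or include a deleted pair.

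Let $W_a$ consist of $a$ and its acceptable universities, and let $\Gamma(W)$ be the set of pairs with an end in $W$. Suppose $\nu$ is stable for rankings that agree with $I$ on $W_a$, and $\nu$ avoids $D\cap\Gamma(W_a)$. Then no claimed pair of $a$ is rejected by its university, so
$$\text{each claimed pair of }a\text{ belongs to }\nu\text{ or is rejected by }a.\tag{6}$$
Such a $\nu$ cannot contain a pair $f$ that may be deleted at $a$. If it did, $a$ would reject no pair better than $f$. By (6), $a$ would then exceed its quota or hold a deleted pair.

Split the steps into at most $\lceil|\Gamma|/b\rceil$ consecutive groups of at most $b$ steps. For one group, let $W$ be the union of the sets $W_a$ used, so that $|W|\le k$. Let $D'$ be the deleted set at the start of the group. By induction over the steps, for any rankings that agree with $I$ on $W$, a stable matching that avoids $D'\cap\Gamma(W)$ avoids every pair $f$ deleted in the group. Hence $W$ certifies
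$$x_f\le x\big(D'\cap\Gamma(W)\big).$$
The right side has at most $k\Delta$ terms. So each group multiplies our upper bound for $x$ on $D$ by at most $k\Delta$. At termination, $x_e\le\xi$ for all $e\in D$.

Let $\mu$ be the final set of undeleted claimed pairs. A university $u$ holds its best $q_u$ undeleted pairs, or all of them if there are fewer. A student $a$ holds at most $q_a$ pairs, since otherwise another step would be possible. Thus $\mu$ is a matching, and $x\ge\varepsilon$ on it. The constraints $x(\delta(u))\le q_u$ and $x\le1$ give
$$x(\delta(u))\le|\mu(u)|+\Delta\xi.\tag{7}$$

Suppose $e=(u,a^*)$ blocks $\mu$. Since $u$ does not reject $e$, it is claimed. Since $e\notin\mu$, it is deleted. Every pair that $a^*$ ranks below $e$ has then been deleted too. As $a^*$ does not reject $e$, we must have $|\mu(a^*)|<q_{a^*}$.

Put $t_{a^*}=|\mu(a^*)|+1$, and $t_a=|\mu(a)|$ for the other students. Each $a$ has $t_a\le q_a$ and has at least $t_a$ claimed pairs, so $t_a\le\Delta$. If $\nu$ satisfies (6), then $a$ either fills its quota or holds all its claimed pairs, so $|\nu(a)|\ge t_a$. Hence $W_a$ certifies the first inequality in
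$$x(\delta(a))\ge t_a-\Delta\,x\big(D\cap\Gamma(W_a)\big)\ge t_a-\Delta^3\xi.\tag{8}$$
The second holds because $|\Gamma(W_a)|\le\Delta^2$. Summing (7) and (8) yields
$$|\mu|+1-|A|\Delta^3\xi\le x(\Gamma)\le|\mu|+|U|\Delta\xi.$$
This forces $1\le n\Delta^3\xi=1/2$, a contradiction. So $\mu$ is stable. □

## 5. Concluding remarks.

The locality of the comb description does not survive the passage to many-to-many markets. With two seats on both sides, an exact formulation must in general use additional variables, as in [10], or contain inequalities that depend on a linear number of lists. With three seats, small linear locality does not even guarantee a constant ratio.

Our results do not exclude explicit families of inequalities indexed by paths or trees of unbounded size. Two quantitative questions remain. For quotas at most two and bounded lists, Theorem 4.1 leaves a gap between $\frac13\,2^{\Omega(n/k^2)}$ and $k^{O(n/k)}$, since the network of §4.2 needs a third seat to branch. For unbounded lists, we do not know whether the exponent of the worst ratio can grow with the number of acceptable pairs rather than the number of agents.

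## References

[1] Arora, S., B. Bollobás, L. Lovász, I. Tourlakis. 2006. Proving integrality gaps without knowing the linear program. *Theory Comput.* **2** 19–51.

[2] Baïou, M., M. Balinski. 2000. Many-to-many matching: Stable polyandrous polygamy (or polygamous polyandry). *Discrete Appl. Math.* **101** 1–12.

[3] Baïou, M., M. Balinski. 2000. The stable admissions polytope. *Math. Programming* **87** 427–439.

[4] Eirinakis, P., D. Magos, I. Mourtos. 2018. The stable $b$-matching polytope revisited. *Discrete Appl. Math.* **250** 186–201.

[5] Faenza, Y., X. Zhang. 2020. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.

[6] Fleiner, T. 2003. On the stable $b$-matching polytope. *Math. Soc. Sci.* **46** 149–158.

[7] Fleiner, T., R. W. Irving, D. F. Manlove. 2007. Efficient algorithms for generalized stable marriage and roommates problems. *Theoret. Comput. Sci.* **381** 162–176.

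[8] Floréen, P., P. Kaski, V. Polishchuk, J. Suomela. 2010. Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica* **58** 102–118.

[9] Gale, D., L. S. Shapley. 1962. College admissions and the stability of marriage. *Amer. Math. Monthly* **69** 9–15.

[10] Huang, C.-C. 2010. Classified stable matching. *Proc. 21st ACM-SIAM Sympos. Discrete Algorithms*. Full version: arXiv:0907.1779.

[11] Roth, A. E., M. Sotomayor. 1989. The college admissions problem revisited. *Econometrica* **57** 559–570.

[12] Rothblum, U. G. 1992. Characterization of stable matchings as extreme points of a polytope. *Math. Programming* **54** 57–67.

[13] Sethuraman, J., C.-P. Teo, L. Qian. 2006. Many-to-one stable matching: Geometry and fairness. *Math. Oper. Res.* **31** 581–596.

[14] Teo, C.-P., J. Sethuraman. 1998. The geometry of fractional stable matchings and its applications. *Math. Oper. Res.* **23** 874–891.

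[15] Vande Vate, J. H. 1989. Linear programming brings marital bliss. *Oper. Res. Lett.* **8** 147–153.
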